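\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}
\newtcolorbox{resultbox}{colback=gray!7,colframe=black,boxrule=0.5pt,arc=2pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Rm}{\mathrm{Rm}}
\newcommand{\ev}{\mathrm{ev}}

\title{Almost Hyperbolic Is Not Enough: No Johnson--Lindenstrauss Lemma for Pinched Manifolds of Bounded Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Any $n$ points of a real hyperbolic space can be mapped to dimension $O(\varepsilon^{-2}\log n)$ with distortion $1+\varepsilon$, for instance by the radial-angular projection (RAP) of Liu et al. We show that no guarantee of this kind survives an arbitrarily small perturbation of the curvature. For every fixed distortion $D\ge2$ and all large $n$, we construct $n$ points that need target dimension $\exp((\log n)^{c/\log D})$, more than any power of $\log n$. They lie in a simply connected manifold whose curvature tensor, with any prescribed number of derivatives, is as close as desired to the hyperbolic one. The bound holds for arbitrary maps into any complete simply connected manifold with sectional curvature in $[-b^2,-1]$ whose first $\lfloor b\rfloor+2$ curvature derivatives are bounded by $K$. The parameters $b$ and $K$ are arbitrary but fixed in advance, and $c>0$ depends only on them and on the prescribed closeness. Our examples need some bound on the derivatives of the target: without one, they embed with distortion $O(\log^2D)$ in an almost hyperbolic manifold of dimension $D^{O(1)}\log n$.
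\end{abstract}

\section{Introduction}

By the Johnson--Lindenstrauss (JL) lemma, $O(\varepsilon^{-2}\log n)$ coordinates are enough to reproduce the distances among $n$ Euclidean points within a factor $1+\varepsilon$ \citep{jl}. The same is true in real hyperbolic space \citep{bm,deng}. \citet{rap} give a polar version, called radial-angular random projection (RAP), which keeps the distance to an origin and sketches the direction. Their guarantee assumes bounded radii, separated points and constant curvature, and they name representations with several curvatures as a next step.

The first two assumptions can be dropped (Proposition~\ref{prop:rap}). The third also looks negotiable. Every complete simply connected manifold of negative curvature has global polar coordinates. If its curvature is close to $-1$, then its unit balls are almost isometric to hyperbolic ones, whatever the dimension. This leads to our question: \textit{does dimension reduction persist when the curvature is only approximately constant?} We answer it negatively, even if any constant distortion is allowed and the target may be chosen after seeing the data, among all pinched manifolds of bounded geometry.

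\textbf{Challenges.} \textbf{First}, the usual hard instances are unavailable. Expanders do not embed in simply connected manifolds of nonpositive curvature (see \citealp{emn}), and anything contained in a unit ball of an almost hyperbolic manifold can be compressed by JL with constant distortion. \textbf{Second}, the targets form an infinite-dimensional family. Counting the coordinates of the image points proves nothing, because information can also be stored in the metric of the target.

\textbf{Our approach.} We compare how many bits the two sides can hold. On the source side we build a graph of very large degree and place its vertices on a horosphere of a high-dimensional hyperbolic space. Small perturbations of the curvature can then make each edge short or long, independently of all other edges. On the target side we show that the nearness of two points is decided by finitely many Taylor coefficients of the geodesic flow along the ray from the origin to one of them. A $k$-dimensional target therefore holds only $k^{O(1)}$ bits per point, so $k$ must be at least a power of the degree.

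\paragraph{Contributions.}
\begin{itemize}[leftmargin=*,itemsep=2pt,topsep=2pt]
\item We prove that $n$ points of an almost hyperbolic manifold can need dimension $\exp((\log n)^{c/\log D})$ at distortion $D$, in every negatively pinched target that obeys given bounds on the curvature and finitely many of its derivatives. This holds for $2\le D\le\exp(c\sqrt{\log\log n})$ (Theorem~\ref{thm:main}).
\item We show that the same point sets do fit in dimension $D^{O(1)}\log n$, with distortion $O(\log^2D)$, if the curvature of the target stays close to $-1$ but may oscillate rapidly (Theorem~\ref{thm:rough}).
\item For the proof we construct graphs of large girth and superpolylogarithmic degree with a Euclidean realization in which every large ball meets only one subtree (Lemma~\ref{lem:points}).
\end{itemize}

\section{Related Work}

\paragraph{Hyperbolic dimensionality reduction.}
\citet{bm} apply JL to the horizontal coordinates of the half-space model, and \citet{deng} refine the analysis. \citet{rap} apply it to the angular coordinates. All three use an exact distance formula of constant curvature. In variable curvature, the theorem of \citet{bs} embeds each negatively pinched simply connected manifold in some real hyperbolic space up to scaling and an additive error. Both the error and the target dimension depend on the manifold.

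\paragraph{Lower bounds for dimension reduction.}
The Euclidean JL dimension is optimal \citep{ln}; see \citet{jain} for the full range of parameters. Polynomial lower bounds at constant distortion are known for $\ell_1$ \citep{bc} and for embedding general metrics in normed spaces \citep{mat}. Recent work on $\ell_p$ includes the impossibility results of \citet{nr} and a subpolynomial upper bound \citep{oai}. Our last step, which counts the subgraphs of a dense graph of large girth, follows \citet{mat}. We know of no earlier superlogarithmic lower bound in which source and target are both negatively pinched.

\paragraph{Covers, codes and jets.}
\citet{ags} use $\F_2$-homology covers to embed graphs of large girth coarsely in Hilbert space. These covers are exponentially large, so their degree is below $\log n$. We shrink them with the short code of \citet{short}, which replaces a hypercube by a Reed--Muller code and relies on the testing theorem of \citet{bkssz}. The base graphs are those of \citet{lu}. On the target side we adapt the principle that a smooth contraction is governed by a finite jet whose order depends on the ratio of its contraction rates \citep{stern}. The same ratio controls the regularity of horospherical foliations \citep{hp}.

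\section{Preliminaries}

\paragraph{Pinched manifolds.}
A Hadamard manifold is a complete simply connected Riemannian manifold of nonpositive sectional curvature. Let $\cM(b,K,J)$ be the class of Hadamard manifolds, of any finite dimension at least two, that satisfy
\[
-b^2\le\sec\le-1,\qquad \|\nabla^j\Rm\|\le K\quad(1\le j\le J).
\]
Here $\Rm$ is the curvature tensor. Norms of tensors and of higher derivatives are always operator norms, that is, suprema over unit vectors in every argument. They are submultiplicative when one multilinear map is substituted into another, and this keeps our constants independent of the dimension. Real hyperbolic spaces lie in $\cM(1,0,J)$. Complex and quaternionic ones lie in $\cM(2,0,J)$.

\paragraph{Polar coordinates.}
Fix an origin $o$ in such a manifold. Write $x=\exp_o(r_xu_x)$ with $|u_x|=1$, let $x_t=\exp_o(tu_x)$, and put $\delta_t=d(x_t,y_t)$. Triangle comparison with curvatures $-1$ and $-b^2$ gives, for $0<s\le t$,
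\begin{equation}
\frac{\sinh(\delta_s/2)}{\sinh s}\le\frac{\sinh(\delta_t/2)}{\sinh t},
\qquad
\frac{\sinh(b\delta_t/2)}{\sinh bt}\le\frac{\sinh(b\delta_s/2)}{\sinh bs}.
\label{eq:compare}
\end{equation}
The map $\log_o=\exp_o^{-1}$ and the projections onto balls are $1$-Lipschitz \citep{bh}. Hence $|u_x-u_y|\le\delta_1$, and $\delta_t\le d(x,y)$ whenever $t\le\min(r_x,r_y)$.

\section{Methodology}

\subsection{Problem Definition}

A map $f:X\to Y$ has distortion at most $D$ if, for some scale $s>0$,
\begin{equation}
s\,d_X(x,y)\le d_Y(f(x),f(y))\le Ds\,d_X(x,y)\qquad(x,y\in X).
\label{eq:distortion}
\end{equation}
Given $n$ points in a pinched manifold, we ask for the least dimension of a pinched manifold that receives them with distortion $D$. The map, the scale and the target may all depend on the points. A lower bound for this problem applies in particular to every oblivious or radius-preserving projection.

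\subsection{Reference Case: Constant Curvature}

In constant curvature, RAP sends $(r_x,u_x)$ to $(r_x,Pu_x/|Pu_x|)$, where $P$ is a Gaussian matrix with $k$ rows. The following is the polar counterpart of the theorem of \citet{bm}. Its proof is in Appendix~\ref{app:rap}.

\begin{resultbox}
\begin{proposition}[RAP without radius or separation conditions]
\label{prop:rap}
Let $0<\varepsilon,\delta<1$ and $k\ge C\varepsilon^{-2}\log(n/\delta)$, with $C$ absolute. For any $n$ points of a real hyperbolic space, with probability at least $1-\delta$, RAP changes no distance by more than a factor $1+\varepsilon$.
\end{proposition}
\end{resultbox}

\subsection{Source Side: Independently Switchable Edges}

\begin{resultbox}
\begin{proposition}[Switchable graphs]
\label{prop:switch}
Fix $0<\eta<1$ and $J\ge1$. There is $C=C(\eta,J)$ such that, for every $\Lambda\ge2$ and every power of two $q\ge2$, some $q$-regular graph $H=(V,E)$ with
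\[
\log_2|V|\le(\Lambda^C\log_2q)^{C\log\Lambda}
\]
has the following property. For each $S\subseteq E$ there is $M_S\in\cM(1+\eta,\eta,J)$, of constant curvature outside a compact set, and there are points $(p_i)_{i\in V}$ in $M_S$, of diameter at most $\Lambda^C$, with
\[
d(p_i,p_j)\le2/\Lambda\quad(ij\in E\setminus S),\qquad d(p_i,p_j)\ge1/20\quad(ij\in S).
\]
\end{proposition}
\end{resultbox}

We start from the hyperbolic metric $dt^2+e^{2t}|dx|^2$ and realize $H$ on a horosphere so that nearby edges point in almost orthogonal directions (Appendix~\ref{app:points}). A slowly varying field of operators $A_x$ then selects the directions of the nearby edges of $S$. We use the metric
\begin{equation}
g_S=dt^2+e^{2t}\bigl(|dx|^2+\sigma(t)\,|A_x\,dx|^2\bigr),
\label{eq:metric}
\end{equation}
where $\sigma$ rises slowly from $0$ to $\Lambda^2$ and returns to $0$ (Appendix~\ref{app:source}).

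\subsection{Target Side: Short Labels}

Fix $b\ge1$ and $K\ge0$, and let $\mu=\lfloor b\rfloor+1$.

\begin{resultbox}
\begin{proposition}[Labels that detect near pairs]
\label{prop:labels}
There are $\tau_0,\Gamma,C>0$, depending only on $b$ and $K$, such that the following holds for all $k\ge2$ and $W\ge1$. Consider all triples $(Y,Z,\tau)$ in which $Y\in\cM(b,K,\mu+1)$ has dimension at most $k$, $0<\tau\le\tau_0$, and $Z\subset Y$ has diameter at most $W\tau$. In every triple, the points of $Z$ can be given labels of $\lceil CW^2k^\mu\rceil$ bits so that, whenever $x,y$ in $(Y,Z,\tau)$ have the same respective labels as $x',y'$ in $(Y',Z',\tau')$,
\[
d_Y(x,y)\le\tau\quad\Longrightarrow\quad d_{Y'}(x',y')\le\Gamma\tau'.
\]
\end{proposition}
\end{resultbox}

Going back a distance $t$ toward the origin, the rays to two near points approach each other by a factor $e^{-t}$. A Taylor remainder of order $\mu$ therefore has size $e^{-\mu t}$ there. On the way out it is amplified by about $e^{bt}$, and these errors are summable because $\mu>b$. In particular, $\Gamma$ does not depend on $W$. Appendix~\ref{app:labels} gives the proof.

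\subsection{Main Results}

\begin{resultbox}
\begin{theorem}[No JL lemma near hyperbolic space]
\label{thm:main}
Fix $0<\eta<1$, $J\ge1$, $b\ge1$ and $K\ge0$. There is $c>0$, depending only on these parameters, with the following property. Whenever $n\ge3$ and
\[
2\le D\le\exp\bigl(c\sqrt{\log\log n}\bigr),
\]
some $M\in\cM(1+\eta,\eta,J)$ contains a set $X$ of at most $n$ points such that every $Y\in\cM(b,K,\lfloor b\rfloor+2)$ into which $X$ maps with distortion at most $D$ satisfies
\[
\dim Y\ge\exp\bigl((\log n)^{c/\log D}\bigr).
\]
\end{theorem}
\end{resultbox}

The two propositions give $q/2$ independent bits per point in the source and $D^{O(1)}k^\mu$ bits per point in the target. Appendix~\ref{app:main} completes the comparison. The next result, proved in Appendix~\ref{app:rough}, shows that these sets are hard only for targets with controlled curvature derivatives.

\begin{resultbox}
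\begin{theorem}[Targets with oscillating curvature]
\label{thm:rough}
The set $X$ of Theorem~\ref{thm:main} can be chosen so that it maps with distortion at most $C\log^2D$ into a Hadamard manifold of dimension at most $D^C\log n$ with $-(1+\eta)^2\le\sec\le-1$. Here $C=C(\eta,J,b,K)$.
\end{theorem}
\end{resultbox}

\section{Analysis and Discussion}

\textbf{The obstruction is the dimension itself.} Take $b=1+\eta$, $K=\eta$ and $J=3$. Source and target then range over the same class $\cM(1+\eta,\eta,3)$, so an isometric embedding exists in high dimension. This class has a JL lemma when $\eta=0$. For $0<\eta<1$ it has none, at any constant distortion and with any power of $\log n$ as the dimension.

\textbf{Slowly growing distortion does not help.} Throughout the range of Theorem~\ref{thm:main}, the lower bound is at least $\exp(\exp\sqrt{\log\log n})$, which is superpolylogarithmic. Some limit on $D$ is necessary. By \citet{bourgain} and JL, every $n$-point metric embeds with distortion $O(\log n)$ in a small ball of a hyperbolic space of dimension $O(\log n)$.

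\textbf{Scope.} We do not prove a matching upper bound, and the worst-case dimension could be a power of $n$. Theorem~\ref{thm:rough} concerns only our examples. It does not give a JL lemma for all pinched manifolds with unrestricted curvature derivatives.

\section{Conclusion}

The guarantee of RAP needs neither bounded radii nor separation, but it cannot be extended from constant to almost constant curvature when the target is pinched and has bounded geometry. This holds for every compression map. It remains open whether the lower bound can be made polynomial, and whether targets with oscillating curvature always permit logarithmic dimension.

\appendix

\section{Proof for Constant Curvature}
\label{app:rap}

\begin{proof}[Proof of Proposition~\ref{prop:rap}]
Normalize the curvature to $-1$. Apply JL to an orthonormal basis of each space $\operatorname{span}(u_x,u_y)$ and to the sum of its vectors. With probability $1-\delta$, the suitably scaled matrix $P$ preserves all norms on all these spaces within $1\pm\varepsilon/3$. For unit vectors $u,v$ in one of them, with normalized images $\tilde u,\tilde v$,
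\[
|Pu-Pv|^2=(|Pu|-|Pv|)^2+|Pu||Pv|\,|\tilde u-\tilde v|^2 .
\]
Thus $|\tilde u-\tilde v|\le(1+\varepsilon)|u-v|$. The same argument for the inverse of $P$ on the image space gives $|u-v|\le(1+\varepsilon)|\tilde u-\tilde v|$. The law of cosines can be written as
\[
\sinh^2\frac{d(x,y)}2=\sinh^2\frac{r_x-r_y}2+\frac14\sinh r_x\sinh r_y\,|u_x-u_y|^2 .
\]
So $\sinh(d/2)$ changes by at most a factor $1+\varepsilon$. By concavity of $\operatorname{arsinh}$, so does $d$.
\end{proof}

\section{Locally Tree-Like Point Sets of Large Degree}
\label{app:points}

\subsection{Two Published Results}

\begin{fact}[\citealp{lu}]
\label{fact:lu}
For every odd $\kappa\ge3$ and every prime power $q$, there is a $q$-regular bipartite graph of girth at least $\kappa+5$ whose sides are two copies of $\F_q^\kappa$ and whose adjacency relation is defined by equations of degree at most two over $\F_q$.
\end{fact}

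Let $\mathcal P$ be the space of polynomial functions $\F_2^m\to\F_2$ of degree at most $\nu<m$, and let $\ev_a\in\mathcal P^*$ be evaluation at $a$. For $\gamma\in\mathcal P^*$, let $|\gamma|$ be the least size of a set $F\subseteq\F_2^m$ with $\gamma=\sum_{a\in F}\ev_a$.

\begin{fact}[\citealp{bkssz}, Theorem 1]
\label{fact:rm}
There is an absolute $c_0\in(0,1]$ such that, for a uniformly random affine subspace $U\subset\F_2^m$ of codimension $\nu$ and every $\gamma\in\mathcal P^*$,
\[
\Pr[\gamma(\mathbf 1_U)=1]\ge c_0\min(1,2^{-\nu}|\gamma|).
\]
\end{fact}

This is the optimal analysis of the flat test for degree $m-\nu-1$, written dually. Indeed, if $F$ represents $\gamma$, then $\gamma(\mathbf 1_U)$ is the sum of $\mathbf 1_F$ over $U$. Moreover, $|\gamma|$ is the Hamming distance from $\mathbf 1_F$ to $\mathcal P^\perp$, which is the Reed--Muller code of degree $m-\nu-1$.

\subsection{A Small Cover}

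For an integer $R$ larger than a suitable absolute constant, put
\[
\nu=\lceil4\log_2R\rceil,\qquad\beta=2^{-\nu}\le R^{-4},\qquad\rho=1-2\beta,\qquad\ell=\lceil9/c_0\rceil R^2 .
\]
In particular $\rho^{2\ell}\ge3/4$.

\begin{lemma}[Tree-like point sets]
\label{lem:points}
For every power of two $q\ge2$ there are a $q$-regular graph $H=(V,E)$ with $\log_2|V|\le(R^5\log_2q)^\nu$ and unit vectors $(z_i)_{i\in V}$ in some $\R^N$ such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $H$ has girth greater than $4\ell$;
\item $\langle z_i,z_j\rangle=\rho^{d_H(i,j)}$ whenever $d_H(i,j)\le4\ell$;
\item $|z_i-z_j|^2\le16\beta R^2$ implies $d_H(i,j)<\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The base graph.} Take $G$ from Fact~\ref{fact:lu} with $\kappa=4\ell+1$, and identify $\F_q^\kappa$ linearly with the field $\F_{q^\kappa}$. Let $\pi(v)=(1,v,\dots,v^{8\ell-1})$. Put $\hat v=(\pi(v),0)$ for a left vertex and $\hat v=(0,\pi(v))$ for a right vertex. We view these as vectors of $\F_2^m$, where $m=16\ell\kappa\log_2q\le R^5\log_2q-1$. By the Vandermonde determinant, any $8\ell$ of them are linearly independent.

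For an edge $e=vw$ let $a_e=\hat v+\hat w$, and let $\mathcal A$ be the set of all $a_e$. Field multiplication is $\F_2$-bilinear. Hence $\mathcal A$ is the common zero set of polynomials of degree at most two on $\F_2^m$. They say that each half starts with $1$, that each further entry is the previous entry times the entry $v$, and that the two vertices are adjacent.

\emph{The cover.} Let $\mathcal C\subseteq\mathcal P^*$ be the span of $\{\ev_a:a\in\mathcal A\}$. Applying a functional to the $m$ coordinate functions defines a linear map $\partial:\mathcal P^*\to\F_2^m$ with $\partial\,\ev_a=a$. Fix a vertex $v_0$ of $G$. Let $V$ consist of those $\gamma\in\mathcal C$ for which $\partial\gamma=\hat v_0+\hat v$ for some vertex $v$. This vertex $v=v(\gamma)$ is unique. Join $\gamma$ to $\gamma+\ev_{a_e}$ for each edge $e$ at $v(\gamma)$. The map $\gamma\mapsto v(\gamma)$ is a locally bijective graph homomorphism, so $H$ is $q$-regular and satisfies (a). Also $\log_2|V|\le\dim\mathcal P\le(m+1)^\nu$.

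\emph{The vectors.} Let $\omega:\F_2^m\to\F_2^\nu$ be a uniformly random affine map, and let $p_\omega\in\mathcal P$ be the indicator of its zero set. Define $z_\gamma(\omega)=(-1)^{\gamma(p_\omega)}$, a unit vector in the $L^2$ space of this finite probability space.

A path of length $r\le4\ell$ from $\gamma$ to $\gamma'$ projects to a path in $G$. The vectors $a_e$ of its edges are linearly independent, so the values $\omega(a_e)$ are independent and uniform. Thus $z_\gamma z_{\gamma'}=\prod_e(-1)^{p_\omega(a_e)}$ has mean $\rho^r$. This is (b).

\emph{Separation.} Suppose $|z_\gamma-z_{\gamma'}|^2\le16\beta R^2$, that is, $\Pr[(\gamma+\gamma')(p_\omega)=1]\le4\beta R^2$. The map $\omega$ is onto with probability at least $1/2$, and in that case its zero set is a uniform affine subspace of codimension $\nu$. Since $8\beta R^2<c_0$, Fact~\ref{fact:rm} gives
\[
\gamma+\gamma'=\sum_{a\in F}\ev_a,\qquad|F|\le8R^2/c_0<\ell .
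\]

We claim that $F\subseteq\mathcal A$. Otherwise some polynomial $p$ of degree at most two vanishes on $\mathcal A$ while $F'=\{a\in F:p(a)=1\}$ is nonempty. Repeatedly split $F'$ by a coordinate that is not constant on it, keeping the smaller part. This yields a product $p'$ of at most $\log_2\ell$ affine functions that equals $1$ at exactly one point of $F'$. Then $pp'$ has degree at most $2+\log_2\ell\le\nu$, and $(\gamma+\gamma')(pp')=1$. This is impossible, because $\gamma+\gamma'\in\mathcal C$ and $pp'$ vanishes on $\mathcal A$.

So $F$ is a set of fewer than $\ell$ edges of $G$, hence a forest. Applying $\partial$ gives $\sum_{e\in F}a_e=\hat v(\gamma)+\hat v(\gamma')$. By linear independence, the mod $2$ boundary of $F$ is $v(\gamma)+v(\gamma')$. Therefore $F$ is a path between these two vertices, possibly empty. Its lift from $\gamma$ ends at $\gamma'$, which proves (c).
\end{proof}

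\section{Proofs for the Source Manifolds}
\label{app:source}

Keep the notation of Lemma~\ref{lem:points} and set $y_i=z_i/(2\sqrt\beta)$. Then
\begin{equation}
|y_i-y_j|\le2R\quad\Longrightarrow\quad r:=d_H(i,j)<\ell\ \text{ and }\ |y_i-y_j|^2=\sum_{l<r}\rho^l\ge r/2 .
\label{eq:near}
\end{equation}
Adjacent vertices are at Euclidean distance one. For $o\in V$, let $\mathcal T_o$ be the ball of radius $\ell$ about $o$ in $H$. It is an isometrically embedded tree, and we direct its edges away from $o$.

Fix smooth functions $\chi,\psi:\R\to[0,1]$ such that $\chi=1$ on $(-\infty,\frac12]$, $\chi=0$ on $[1,\infty)$, $\psi=0$ on $(-\infty,-\frac14]$, and $\psi(\lambda)+\psi(-\lambda)=1$.

\subsection{A Slowly Varying Operator Field}

\begin{lemma}[Selecting a set of edges]
\label{lem:field}
For each $S\subseteq E$ there is a smooth, compactly supported field $x\mapsto A_x$ of symmetric operators on $\R^N$ with the following properties.
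\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\|A_x\|\le C_0$, and $\|\partial^rA_x\|\le C_r/R$ for $r\ge1$, where $C_r$ depends only on $r$.
\item Let $d_H(o,l)\le R^2/2$. Then $|A_{y_o}(y_l-y_o)|$ is zero if the path from $o$ to $l$ avoids $S$, and is at least $1/4$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{An operator at each vertex.} For an edge $e=(i\to j)$ of $\mathcal T_o$, let $\zeta_e=(z_j-\rho z_i)/\sqrt{1-\rho^2}$. By Lemma~\ref{lem:points}(b), this is a unit vector, and for $l\in\mathcal T_o$,
\begin{equation}
\langle\zeta_e,y_l\rangle=
\begin{cases}
0&\text{if $l$ is on the side of $i$},\\
\rho^{d_H(j,l)}\sqrt{1-\beta}\ \ge1/2&\text{if $l$ is on the side of $j$}.
\end{cases}
\label{eq:zeta}
\end{equation}
Of any two distinct edges of $\mathcal T_o$, one lies on the root side of the other. So the $\zeta_e$ are orthonormal. Define
\[
A^o=\sum_{e=(i\to j)\in S\cap\mathcal T_o}\Bigl(1-\frac{d_H(o,i)}{R^2}\Bigr)_+\zeta_e\zeta_e^\top .
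\]
Then $\|A^o\|\le1$. By \eqref{eq:zeta}, property (ii) holds with $A^o$ in place of $A_{y_o}$.

Moving the root to a neighbor $o'$ changes each coefficient by at most $R^{-2}$ and reverses only the edge $oo'$. The two vectors attached to this edge have inner product $-\rho$. Hence
\begin{equation}
\|A^o-A^{o'}\|\le R^{-2}+\sqrt{1-\rho^2}\le3R^{-2}.
\label{eq:adjacent}
\end{equation}

\emph{Gluing.} For a directed edge $e=(i\to j)$, put $v_e=y_j-y_i$ and
\[
\lambda_e(x)=|x-y_i|^2-|x-y_j|^2=2\langle x,v_e\rangle .
\]
With $\chi_i(x)=\chi(|x-y_i|^2/R^2)$, define
\[
A_x=\sum_{i\in V}\Bigl(1-\sum_{j\sim i}\psi(\lambda_{i\to j}(x))\Bigr)\chi_i(x)A^i .
\]
This field is smooth, and it vanishes to infinite order outside the open balls $B(y_o,R)$. Fix $o$ and work on $B(y_o,R)$. By \eqref{eq:near}, only vertices with $d_H(o,i)<\ell$ contribute. Since $1-\psi(\lambda_{j\to i})=\psi(\lambda_{i\to j})$, summation by parts on the tree gives
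\begin{equation}
A_x=\chi_oA^o+\sum_{e=(i\to j)\in\mathcal T_o}\psi(\lambda_e)\,(\chi_jA^j-\chi_iA^i).
\label{eq:parts}
\end{equation}
We have $\lambda_e(y_o)=-\rho^{d_H(o,i)}\le-3/4$ for every edge in this sum. Thus $A_{y_o}=A^o$, and (ii) follows.

\emph{Few edges are active.} Call $e\in\mathcal T_o$ active at $x$ if $\lambda_e(x)>-1/4$. All other terms of \eqref{eq:parts} vanish to infinite order at $x$. An active edge has $\langle x-y_o,v_e\rangle>1/8$.

By Lemma~\ref{lem:points}(b), distinct edges of $\mathcal T_o$ satisfy $|\langle v_e,v_{e'}\rangle|\le\beta$. So the Gram matrix of any $128R^2$ or fewer of the unit vectors $v_e$ has norm at most two. If $128R^2$ edges were active, summing $\langle x-y_o,v_e\rangle^2$ over them would give $2R^2<2|x-y_o|^2$, which is false. Hence fewer are active. By Cauchy--Schwarz, for every unit vector $w$,
\begin{equation}
\sum_{e\text{ active}}|\langle w,v_e\rangle|\le16R,
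\qquad
\sum_{e\text{ active}}(1+|\lambda_e(x)|)\le CR^2 .
\label{eq:active}
\end{equation}

\emph{Derivatives.} We have $\chi_j-\chi_i=-R^{-2}\lambda_e\vartheta_e$, where
\[
\vartheta_e(x)=\int_0^1\chi'\Bigl(\frac{(1-\alpha)|x-y_i|^2+\alpha|x-y_j|^2}{R^2}\Bigr)d\alpha .
\]
So the term of $e$ in \eqref{eq:parts} equals
\[
R^{-2}\bigl(\psi(\lambda_e)U_e+\lambda_e\psi(\lambda_e)U_e'\bigr),
\qquad U_e=R^2\chi_i(A^j-A^i),\quad U'_e=-\vartheta_eA^j .
\]
By \eqref{eq:adjacent}, the derivatives of order $r\ge0$ of $U_e$, $U_e'$ and $\chi_oA^o$ are at most $C_rR^{-r}$. The functions $\psi(\lambda)$ and $\lambda\psi(\lambda)$ have bounded derivatives of each positive order.

Differentiate \eqref{eq:parts} in $r$ unit directions. If some derivative falls on a function of $\lambda_e$, it produces a factor $\langle w,v_e\rangle$. By the first bound in \eqref{eq:active}, these terms add up to at most $C_r/R$. By the second bound, the remaining terms add up to at most $C_rR^{-r}$. This proves (i).
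\end{proof}

\subsection{Curvature and Distances}

Let $\eta_0\le1/2$ be small in terms of $\eta$ and $J$. Put $t_1=-\log\Lambda$ and $T=\eta_0^{-1}\log(1+\Lambda^2)$, and define $\sigma$ by
\[
1+\sigma(t)=\exp\bigl(\eta_0T\,\chi((t-t_1)^2/T^2)\bigr).
\]
Then $0\le\sigma\le\Lambda^2$, with $\sigma=\Lambda^2$ for $|t-t_1|\le1$ and $\sigma=0$ for $|t-t_1|\ge T$. Moreover
\begin{equation}
|\sigma^{(r)}|\le C_r\eta_0(1+\sigma)\qquad(r\ge1).
\label{eq:sigma}
\end{equation}
Take $R=\lceil\Lambda^{C_*}\rceil$, with $C_*$ large in terms of $\eta_0$ and $J$. Give $\R\times\R^N$ the metric $g_S$ of \eqref{eq:metric}, and let $p_i=(t_1,y_i)$. This metric dominates the hyperbolic one, so it is complete. The two agree outside a compact set.

\begin{lemma}[Curvature]
\label{lem:curvature}
The metric $g_S$ satisfies $|\sec+1|\le C_J\eta_0$ and $\|\nabla^j\Rm\|\le C_J\eta_0$ for $1\le j\le J$, where $C_J$ depends only on $J$.
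\end{lemma}

\begin{proof}
Let $Q_{t,x}=I+\sigma(t)A_x^2$. Fix $(t_*,x_*)$ with $|t_*-t_1|\le T$, and let $Q_*\succeq I$ be the value of $Q$ there. In the coordinates $t=t_*+t'$, $x=x_*+e^{-t_*}Q_*^{-1/2}\xi$, the metric is
\[
dt'^2+e^{2t'}\langle\widehat Q\,d\xi,d\xi\rangle,\qquad\widehat Q=Q_*^{-1/2}Q_{t,x}Q_*^{-1/2}.
\]
At the origin $\widehat Q=I$. Consider its derivatives there of orders $1,\dots,J+2$. A pure $t'$-derivative is $\sigma^{(r)}A^2(I+\sigma A^2)^{-1}$. Its norm is $O_J(\eta_0)$, by \eqref{eq:sigma} and $\|A\|\le C_0$. A derivative that involves $\xi$ has norm $O_J(\Lambda^2e^{(J+2)|t_*|}/R)$, by Lemma~\ref{lem:field}(i). Since $e^{|t_*|}\le\Lambda(1+\Lambda^2)^{1/\eta_0}$, this is at most $\eta_0$ for large $C_*$. So the $(J+2)$-jet of the metric is within $O_J(\eta_0)$ of that of the hyperbolic metric.

The Christoffel map of a metric $g$ is defined by
\[
2g(\mathsf C(u,v),w)=\partial_ug(v,w)+\partial_vg(u,w)-\partial_wg(u,v),
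\]
and
\[
\Rm(u,v)w=\partial_u\mathsf C(v,w)-\partial_v\mathsf C(u,w)+\mathsf C(u,\mathsf C(v,w))-\mathsf C(v,\mathsf C(u,w)).
\]
Covariant differentiation adds one derivative and substitutes $\mathsf C$ in each slot. No trace is ever taken. Thus $\Rm,\dots,\nabla^J\Rm$ are within $O_J(\eta_0)$ of their hyperbolic values in operator norm, independently of $N$.
\end{proof}

\begin{lemma}[Distances]
\label{lem:distance}
Let $|y_o-y_l|\le2\Lambda$. If the path from $o$ to $l$ avoids $S$, then $d(p_o,p_l)\le2|y_o-y_l|/\Lambda$. Otherwise $d(p_o,p_l)\ge1/16$.
\end{lemma}

\begin{proof}
By \eqref{eq:near}, $d_H(o,l)\le8\Lambda^2\le R^2/2$, so Lemma~\ref{lem:field}(ii) applies. For $|x-y_o|\le e\Lambda$ we have $\Lambda\|A_x-A_{y_o}\|\le eC_1\Lambda^2/R\le1$. In the first case, it follows that the straight segment at height $t_1$ has length at most $\sqrt2\,|y_o-y_l|/\Lambda$.

In the second case, consider a curve of length at most one from $p_o$ to $p_l$. It stays in $|t-t_1|\le1$, and therefore in $|x-y_o|\le e\Lambda$. Its speed is at least
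\[
\frac{(|\dot x|^2+\Lambda^2|A_x\dot x|^2)^{1/2}}{e\Lambda}
\ge\frac{|\dot x|+\Lambda|A_x\dot x|}{\sqrt2\,e\Lambda}
\ge\frac{|A_{y_o}\dot x|}{\sqrt2\,e}.
\]
So its length is at least $1/(4\sqrt2\,e)>1/16$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:switch}]
For small $\eta_0$, Lemma~\ref{lem:curvature} shows that scaling lengths by a suitable factor in $[0.9,1]$ puts $g_S$ in $\cM(1+\eta,\eta,J)$. Lemma~\ref{lem:distance} gives the two bounds on edges. Straight segments give diameter $O(\beta^{-1/2})=O(R^2)$. The bound on $|V|$ comes from Lemma~\ref{lem:points} and $R=\Lambda^{O(1)}$.
\end{proof}

\section{Proofs for the Target Manifolds}
\label{app:labels}

In this appendix, constants depend only on $b$ and $K$ unless stated otherwise.

\subsection{Dimension-Free Smoothness}

Bounds in normal coordinates are classical \citep{eich}. We repeat the argument to check that the dimension plays no role.

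\begin{lemma}[Normal coordinates]
\label{lem:normal}
Let $Y\in\cM(b,K,\mu+1)$, and use normal coordinates on a ball of radius $a$. As long as all points involved lie in the ball, the maps $(p,v)\mapsto\exp_pv$ and $(p,p')\mapsto\log_pp'$ have derivatives of order at most $\mu$ bounded in terms of $a,b,K$.
\end{lemma}

\begin{proof}
Polarization gives $\|\Rm\|=O(b^2)$. Use an orthonormal frame that is parallel along the rays from the center. Let $\mathcal R_j(w)$ be $\nabla^j\Rm$ in this frame at the point with coordinates $w$. Pull back the coframe and the connection form by $w\mapsto\exp(\alpha w)$, and call the results $\theta_\alpha$ and $\omega_\alpha$. Cartan's structure equations give
\[
\partial_\alpha\theta_\alpha(v)=v+\omega_\alpha(v)w,\qquad
\partial_\alpha\omega_\alpha(v)=\mathcal R_0(\alpha w)(w,\theta_\alpha(v)),\qquad\theta_0=\omega_0=0 .
\]
Also $\partial_v\mathcal R_j=\mathcal R_{j+1}(\theta_1(v))-\omega_1(v)\cdot\mathcal R_j$, where the dot denotes the action on each slot.

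If $\mathcal R_0$ has $i$ bounded derivatives in $w$, then Gronwall's inequality for the linear system shows that $\theta_1$ and $\omega_1$ have $i$ bounded derivatives. If $i\le\mu$, the last identity then shows that $\mathcal R_0$ has $i+1$. Each step only composes multilinear maps, so no bound involves the dimension.

By induction, the metric $|\theta_1(v)|^2$ has $\mu+1$ bounded derivatives. It is at least $|v|^2$, since the curvature is nonpositive. So the Christoffel map has $\mu$ bounded derivatives. By Gronwall's inequality again, so has the geodesic flow. Finally, the derivative of $\exp_p$ does not decrease Riemannian norms, so its inverse is bounded in these coordinates. Implicit differentiation gives the claim for $\log$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:labels}}

\paragraph{Transition maps along a ray.}
Let $h\ge2$ be an integer constant, chosen below, and let $\tau_0\le1/7$. Given $(Y,Z,\tau)$, fix a point $x_*\in Z$ and an origin $o$ at distance $W+h+1$ from it. For $x\in Z$ put $m=m(x)=\lfloor(r_x-1)/h\rfloor$, so that $1\le m\le CW$.

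Identify tangent spaces with Euclidean space through orthonormal bases. We use one basis of $T_oY$ for all of $Z$, and bases at the points $x_t$ that depend only on $x$. For another point $y$, define
\[
w_0=\frac{u_y-u_x}\tau,\qquad
w_i=\frac1\tau\bigl(\log_{x_{ih-1}}y_{ih-1},\ \log_{x_{ih}}y_{ih}\bigr)\quad(1\le i\le m).
\]
A geodesic is determined by its initial position and velocity, and also by its positions at two times. Continuing it defines maps $\Phi_i$, depending on $x$ but not on $y$, with
\[
\Phi_i(0)=0,\qquad\tau w_{i+1}=\Phi_i(\tau w_i).
\]
On the unit ball, $\Phi_i$ is a composition of exponential and logarithm maps within distance $O(h)$ of $x_{ih}$. By Lemma~\ref{lem:normal}, its derivatives of order at most $\mu$ are bounded there in terms of $h,b,K$.

The derivative of $\Phi_i$ at zero propagates Jacobi fields $\mathsf J$ along the ray of $x$. These satisfy $|\mathsf J''|\le b^2|\mathsf J|$, and $|\mathsf J|$ is convex. If $|\mathsf J(0)|,|\mathsf J(1)|\le1$, then $|\mathsf J'(1)|\le2+b^2$, and so $|\mathsf J(1+t)|\le(3+b^2)e^{bt}$. If $\mathsf J(0)=0$ and $|\mathsf J'(0)|\le1$, then $|\mathsf J(t)|\le e^{bt}$. Hence $\|\partial\Phi_i(0)\|\le2(3+b^2)e^{bh}$. Since $\mu>b$, we can fix $h$ so that this is at most $\frac14e^{\mu h}$.

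Put $\Psi_i(w)=\Phi_i(\tau w)/\tau$. For small $\tau_0$, the following hold on the ball $|w|\le7$.
\begin{itemize}[itemsep=0pt]
\item $\Psi_i$ is $L$-Lipschitz, where $L=\frac12e^{\mu h}$.
\item Its derivatives at zero of orders $1,\dots,\mu-1$ have norm at most $C$.
\item It differs from its Taylor polynomial of degree $\mu-1$ by at most $C\tau_0|w|^\mu$. Here we use $\mu\ge2$.
\end{itemize}

\paragraph{The labels.}
Let $\epsilon=e^{-C'W}$, with $C'$ a large constant. The label of $x$ records:
\begin{enumerate}[itemsep=0pt]
\item the integers $\dim Y$, $m(x)$ and $\lfloor(r_x-r_{x_*})/\tau\rfloor$;
\item the vector $(u_x-u_{x_*})/\tau$, to accuracy $\epsilon$;
\item the derivatives at zero of orders $1,\dots,\mu-1$ of $\Psi_0,\dots,\Psi_{m-1}$, to accuracy $\epsilon$.
\end{enumerate}
Both $|r_x-r_{x_*}|$ and $|u_x-u_{x_*}|$ are at most $W\tau$. Each derivative lies in a normed space of dimension at most $(2k)^\mu$. A ball of radius $a$ in a normed space of dimension $d$ has an $\epsilon$-net of size at most $(1+2a/\epsilon)^d$. We fix such nets once for all triples. The label then takes at most $CW^2k^\mu$ bits.

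\paragraph{Comparing two triples.}
Suppose that $x,y$ and $x',y'$ have the same respective labels and that $d(x,y)\le\tau$. We mark quantities of the second triple with primes. Since $r_x,r_y\ge mh$, we have $\delta_{mh}\le\tau$. The first inequality in \eqref{eq:compare} gives $\delta_t\le2\tau e^{t-mh}$ for $t\le mh$. Therefore
\[
|w_i|\le6e^{(i-m)h}\qquad(0\le i\le m).
\]

Let $\Delta_i=|w_i-w'_i|$, so that $\Delta_0\le4\epsilon$. As long as $\Delta_i\le1$, both vectors lie in the ball of radius seven, and
\[
\Delta_{i+1}\le|\Psi'_i(w'_i)-\Psi'_i(w_i)|+|\Psi'_i(w_i)-\Psi_i(w_i)|
\le L\Delta_i+C\epsilon+C\tau_0e^{\mu(i-m)h}.
\]
For $j<i\le m$ we have $L^{i-1-j}e^{\mu(j-m)h}\le2^{-(i-1-j)}$. Iterating the recursion gives
\[
\Delta_i\le C\epsilon L^m+C\tau_0\le1,
\]
once $C'$ is large and $\tau_0$ is small. By induction this holds for all $i\le m$. Neither choice depends on $W$ or $k$.

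Thus $|w'_m|\le7$, and so $\delta'_{mh}\le7\tau'$. Since $2\le mh\le r_{x'}\le mh+h+1$, the second inequality in \eqref{eq:compare} gives $\delta'_{r_{x'}}\le C\tau'$. The recorded radii of $x$ and $y$ differ by at most one, so $|r_{x'}-r_{y'}|\le2\tau'$. Hence $d(x',y')\le(C+2)\tau'$, and we take $\Gamma=C+2$. \qed

\section{Proof of the Dimension Lower Bound}
\label{app:main}

Proposition~\ref{prop:labels} needs a small $\tau$, while the scale $s$ in \eqref{eq:distortion} is arbitrary. A few extra points bound the scale.

\begin{lemma}[A circle bounds the scale]
\label{lem:circle}
Let $D\ge2$, and take a circle of radius one in a hyperbolic plane of curvature in $[-4,-1]$. It contains a set $O$ of at most $CD^2$ equally spaced points with the following property. If $f$ maps $O$ into a Hadamard manifold with $\sec\le-1$ and satisfies \eqref{eq:distortion}, then $s\le CD\log D$. The constant $C$ is absolute.
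\end{lemma}

\begin{proof}
Take $2^j$ equally spaced points. Their distances are comparable to their angular distances. Let $a,a'\in O$ be antipodal, and let $z$ be the midpoint of the geodesic from $f(a)$ to $f(a')$. It is at distance at least $s$ from both ends.

In the target, each side of a triangle lies within distance one of the other two \citep{bh}. Bisect each half-circle from $a$ to $a'$ repeatedly. We find points $p,p'\in O$ on opposite halves whose images are within $\varrho=j+CDs2^{-j}$ of $z$. Then $d(p,p')\le2\varrho/s$. Every arc from $p$ to $p'$ contains $a$ or $a'$, so $p$ is within $C\varrho/s$ of one of them. Consequently
\[
s\le\varrho+CD\varrho\le C'Dj+C'D^2s2^{-j}.
\]
Choose the least $j$ with $2^j\ge2C'D^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Constants now depend on $\eta,J,b,K$. Apply Proposition~\ref{prop:switch} with $\Lambda=C''D^3$, where $C''$ is large and $q$ is chosen below. For $S\subseteq E$, let $X_S\subset M_S$ consist of the points $p_i$ and a copy of $O$, placed far away in the region of constant curvature.

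Suppose that every $X_S$ maps with distortion at most $D$ into some $Y_S\in\cM(b,K,\mu+1)$ of dimension at most $k$. Choose such a map $f_S$, with scale $s_S$, and put $\tau_S=2Ds_S/\Lambda$. For large $C''$, Lemma~\ref{lem:circle} gives $\tau_S\le\tau_0$, and
\[
d(f_S(p_i),f_S(p_j))\ 
\begin{cases}
\le\tau_S&(ij\in E\setminus S),\\
\ge s_S/20=\Lambda\tau_S/(40D)>\Gamma\tau_S&(ij\in S).
\end{cases}
\]
The points $f_S(p_i)$ have diameter at most $W\tau_S$, where $W=D^{O(1)}$ does not depend on $S$ or $q$.

Label these points by Proposition~\ref{prop:labels}. Distinct sets $S,S'$ receive distinct lists of labels, since otherwise an edge of their symmetric difference would contradict that proposition. There are $2^{q|V|/2}$ sets $S$. Therefore
\begin{equation}
q/2\le\lceil CW^2k^\mu\rceil\le D^{O(1)}k^\mu .
\label{eq:count}
\end{equation}

It remains to choose $q$. With $C$ as in Proposition~\ref{prop:switch}, set
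\[
B=\bigl(\tfrac12\log_2n\bigr)^{1/(C\log\Lambda)},\qquad\log_2q=\lfloor B/\Lambda^C\rfloor .
\]
Then $|V|\le\sqrt n$. For small $c$, the hypothesis on $D$ forces $n$ to be large, so $|X_S|\le\sqrt n+O(D^2)\le n$. For a constant $c'>0$ independent of $c$, it also gives
\[
\log B\ge\frac{c'\log\log n}{\log D}\ge\frac{c'}{c^2}\log D .
\]
So $B$ exceeds any prescribed power of $D$ once $c$ is small. Then \eqref{eq:count} yields $\log k\ge\sqrt B\ge(\log n)^{c/\log D}$. Hence at least one $X_S$ needs the stated dimension.
\end{proof}

\section{Targets with Oscillating Curvature}
\label{app:rough}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
We embed every $X_S$, using the notation of Appendix~\ref{app:source}. The idea is to stretch each edge of $S$ only inside a thin slab across its middle.

\emph{The metric.} By JL, there are vectors $\tilde y_i$ in dimension $O(\beta^{-4}\log n)=D^{O(1)}\log n$ whose inner products are within $\beta$ of those of the $y_i$. For $e=(i\to j)$, put $\tilde v_e=\tilde y_j-\tilde y_i$ and $\tilde\lambda_e(x)=2\langle x,\tilde v_e\rangle$. Give each $e\in S$ an arbitrary direction $i\to j$, and define
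\[
\varphi_e(x)=\chi\Bigl(\frac{4|x-\tilde y_i|^2}{R^2}\Bigr)\psi'(\tilde\lambda_e(x))^2,
\qquad
\tilde g_S=dt^2+e^{2t}\Bigl(|dx|^2+\sigma(t)\sum_{e\in S}\varphi_e(x)\langle\tilde v_e,dx\rangle^2\Bigr).
\]
This metric dominates the hyperbolic one and agrees with it outside a compact set.

\emph{Curvature.} Fix $x_*$, and consider the edges for which $\varphi_e$ does not vanish to infinite order at $x_*$. If there are any, they lie in one tree $\mathcal T_o$ with $|x_*-\tilde y_o|\le R/2$, by \eqref{eq:near}. They satisfy $|\tilde\lambda_e(x_*)|<1/4$. The count of active edges in Lemma~\ref{lem:field} is unaffected by errors $O(\beta)$ in inner products, so there are $O(R^2)$ of them.

Their Gram matrix is therefore within $O(R^2\beta)=O(R^{-2})$ of the identity. By polar decomposition, the matrix with columns $\tilde v_e$ is within $O(R^{-2})$, in operator norm, of one with orthonormal columns $\bar v_e$. Replace $\tilde v_e$ by $\bar v_e$. In $\varphi_e$, freeze the cutoff at its value at $x_*$, and replace $\tilde\lambda_e(x)$ by $\tilde\lambda_e(x_*)+2\langle x-x_*,\bar v_e\rangle$. The $2$-jet of $\sum_e\varphi_e\tilde v_e\tilde v_e^\top$ at $x_*$ changes by $O(1/R)$ in operator norm. For $|t-t_1|\le T$, the $2$-jet of the metric and the inverse of the metric are bounded by $\Lambda^{O(1)}$, with an exponent independent of $C_*$. By the formulas in Lemma~\ref{lem:curvature}, sectional curvatures change by at most $\Lambda^{O(1)}/R$. This is at most $\eta_0$ if $C_*$ was taken large enough.

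Complete the $\bar v_e$ to an orthonormal basis. In the resulting coordinates, the modified metric is
\[
dt^2+\sum_af_a(t,x_a)^2dx_a^2,\qquad f_a=e^t\sqrt{1+\sigma(t)\bar\varphi_a(x_a)},\qquad0\le\bar\varphi_a\le C .
\]
Each $f_a$ depends only on $t$ and $x_a$. So the only nonzero connection forms are $\omega^a_0=-\omega^0_a=\partial_tf_a\,dx_a$. The curvature operator is then diagonal, with entries
\[
-\frac{\partial_t^2f_a}{f_a}\qquad\text{and}\qquad-\frac{\partial_tf_a\,\partial_tf_{a'}}{f_af_{a'}}\quad(a\ne a').
\]
No derivative of $\bar\varphi_a$ appears. By \eqref{eq:sigma}, all entries are $-1+O(\eta_0)$. After a rescaling by a factor close to one, $\tilde g_S$ has the required pinching.

\emph{Distances.} We compare $p_i$ with $\tilde p_i=(t_1,\tilde y_i)$, before rescaling. Let $d_0=2\operatorname{arsinh}(|y_o-y_l|/2\Lambda)$ be the unperturbed distance between $p_o$ and $p_l$. Passing to the $\tilde y_i$ changes it by at most a factor two. In either manifold, the distance is at least its unperturbed value. It exceeds that value by at most $2T$, since one can descend to height $t_1-T$ and follow a hyperbolic geodesic. If $|y_o-y_l|>2\Lambda$, then $d_0\ge1$, and the two distances agree within a factor $O(T)$.

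Let $|y_o-y_l|\le2\Lambda$, and suppose first that the path from $o$ to $l$ avoids $S$. Each edge of $\mathcal T_o$ off this path has $\tilde\lambda_e\le-1/2$ at $\tilde y_o$ and at $\tilde y_l$. So every $\varphi_e$ vanishes on the segment between them. Together with Lemma~\ref{lem:distance}, this shows that both distances are comparable to $d_0$.

Suppose instead that the path contains an edge $e\in S$. On a curve of length at most one from $\tilde p_o$ to $\tilde p_l$, we have $\sigma=\Lambda^2$ and the cutoff in $\varphi_e$ equals one. The function $\tilde\lambda_e$ crosses $[-\frac14,\frac14]$ along the curve. So the length is at least
\[
e^{-1}\int|\psi'(\tilde\lambda_e)|\,|\langle\tilde v_e,\dot x\rangle|\ge\frac1{2e}.
\]
With Lemma~\ref{lem:distance}, both distances lie between $1/16$ and $O(T)$.

Finally, place the circle $O$ at the same very large distance from these points in both manifolds. Distances that involve $O$ then agree within a constant factor. Every distance in $X_S$ is thus preserved within a factor $O(T)=O(\log D)$ in each direction, and the distortion is $O(\log^2D)$.
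\end{proof}

\end{document}
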